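# The Price of Reweighting: An Optimal Linear Cheeger Inequality for Discriminative Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering by discriminative similarity (Yang & Li, 2022) cuts a graph with edge weights $2(\alpha_i+\alpha_j-\lambda\alpha_i\alpha_j)K_{ij}$, where the point weights $\alpha$ are learnt. It replaces the normalized cut into $c$ clusters by the sum of the $c$ smallest Laplacian eigenvalues. On a fixed graph this relaxation can be too small by an unbounded factor. We ask how far the weights must move to close the gap. If each point may increase its share of its own cluster by a factor of at most $M\ge2$, the worst-case ratio of the best normalized cut to the original eigenvalue sum is $\Theta(1+\log c/\log M)$. The inequality has no square root, and it uses exactly $c$ eigenvalues for exactly $c$ clusters. The lower bound holds for the Gaussian kernel. With unrestricted weights the ratio is at most 384. The cut and its relaxation are then both equivalent, up to absolute constants, to choosing $c$ exemplars, and minimizing the relaxation is NP-hard to approximate within any factor.

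## 1 Introduction

Spectral clustering replaces the normalized cut of a similarity graph by a sum of Laplacian eigenvalues (Shi & Malik, 2000). The two quantities can be far apart. On a cycle with $n$ vertices, the best cut into two clusters has order $1/n$, while the eigenvalue sum has order $1/n^2$. This is why Cheeger's inequality contains a square root.

In Clustering by Discriminative Similarity (CDS), introduced by Yang & Li (2022), the graph is itself a variable. Each point carries a weight $\alpha_i$, inherited from a similarity-based classifier, and the weights are optimized together with the labels. A clustering can therefore lower its cut by taking weight away from points near its boundary. This suggests a question with no counterpart on a fixed graph:

> *How much reweighting is needed to turn $c$ small eigenvalues into a normalized cut that is equally small?*

We answer it up to absolute constants.

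### 1.1 Contributions and Main Results

Firstly, we determine the trade-off between reweighting and the quality of the relaxation. Allow the share of each point in its cluster to grow by a factor of at most $M\ge 2$. The worst-case loss is then of order $1+\log c/\log M$, whatever the number of points (Theorem 4.4). In particular, a loss independent of $c$ is possible exactly when $M\ge c^{\Omega(1)}$.

Secondly, we describe what happens when the weights are unrestricted. The optimal cut and the optimal relaxation both equal, up to absolute constants, the least total error in telling $c$ points apart from one random-walk step (Theorem 4.6). A simple randomized algorithm rounds any weights with expected loss at most 384. Finding good weights, however, is NP-hard (Corollary 5.1).

### 1.2 Connection to Related Works

Theorem C.1 of Yang & Li (2022) states that the normalized cut, minimized over weights and partitions, is at most a constant times the eigenvalue sum. Its only justification is a pointer to Lee et al. (2014), whose inequalities concern a fixed graph and contain a square root, so they do not yield it. Theorem 4.6 supplies a proof, with a constant independent of $c$. That paper does not ask how far the weights move.

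Linear Cheeger inequalities on a fixed graph are known under additional conditions on higher eigenvalues (Kwok et al., 2013) or on eigenvector norms (Kenter & Radcliffe, 2015). The reweighted eigenvalues of Kwok et al. (2022) are *maximized* over edge weights and characterize vertex expansion.

Several of our tools are borrowed. We select points by volume sampling (Deshpande et al., 2006; Hough et al., 2006). Tremblay et al. (2017) applied it to Laplacian eigenvectors for signal recovery, and Damle et al. (2019) used pivoted QR to select points for spectral clustering. Projection to $O(\log c)$ dimensions and the noisy hypercube example follow Lee et al. (2014). We measure smoothness by the $E_\gamma$, or hockey-stick, divergence (Sason & Verdú, 2016). The main new ingredients are the nearest-neighbor estimate in Lemma 4.3 and the localization built on it in Proposition B.2.

Section 2 compares our bound with the strongest known ones. Section 3 sets up the problem, Section 4 states the results, and Section 5 gives the algorithm. All proofs are in the appendix.

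## 2 Significance over Existing Cheeger Inequalities

Let $\sigma_t$ be the $t$-th smallest eigenvalue of the normalized Laplacian. On a fixed graph, Lee et al. (2014) find $c$ disjoint sets of conductance $O(c^2\sqrt{\sigma_c})$. They and Louis et al. (2012) obtain $O(\sqrt{\sigma_c\log c})$ for a constant fraction of $c$ sets. Li (2026) obtains this optimal bound for exactly $c$ sets. The square root and the logarithm are both necessary there.

The closest earlier result is the buffered inequality of Makarychev et al. (2024). Each cluster may ignore its edges into a small buffer of relative size $\varepsilon$, and its remaining expansion is $O_\delta(\varepsilon^{-1}\log c)\,\sigma_{\lfloor(1+\delta)c\rfloor}$. This removes the square root, but it keeps the logarithm and needs more than $c$ small eigenvalues.

**Significance.** Our bound on the average conductance is
$$O\Big(1+\frac{\log c}{\log M}\Big)\cdot\frac{\sigma_1+\dots+\sigma_c}{c}.$$
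It is linear, it uses only the first $c$ eigenvalues and only their mean, and it produces a partition of all the data. It also shows at exactly what rate reweighting removes the logarithm. The results above control the worst cluster. Ours controls the sum over clusters, which is the quantity CDS minimizes.

## 3 Problem Setup

Let $V=\{1,\dots,n\}$ and $2\le c\le n$. Let $K$ be a symmetric nonnegative matrix with row sums $d_i>0$; it need not be positive semi-definite. Put $P_{ij}=K_{ij}/d_i$ and $P(i,A)=\sum_{j\in A}P_{ij}$. For $\alpha$ in the probability simplex $\Lambda$, the discriminative similarity is
$$S^\alpha_{ij}=2(\alpha_i+\alpha_j-\lambda\alpha_i\alpha_j)K_{ij}.$$
We take $0\le\lambda\le1$. The proofs extend to $\lambda<2$ with constants depending on $2-\lambda$.

For any matrix $S$, write $S(A,B)=\sum_{i\in A,j\in B}S_{ij}$. For a partition $\mathcal A=(A_1,\dots,A_c)$ into nonempty sets, define
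$$\mathrm{Ncut}(\alpha,\mathcal A)=\sum_{k=1}^c\frac{S^\alpha(A_k,A_k^{\mathsf c})}{S^\alpha(A_k,V)},\qquad \Sigma_c(\alpha)=\sum_{t=1}^c\sigma_t(\alpha),$$
where $\sigma_t(\alpha)$ are the normalized Laplacian eigenvalues of $S^\alpha$. Ky Fan's principle, applied to the normalized cluster indicators, gives $\Sigma_c(\alpha)\le\mathrm{Ncut}(\alpha,\mathcal A)$. The CDS objective has two further terms that depend on $\alpha$ alone. We study only the cut term, which is the one that is relaxed.

Call $\beta_i=\alpha_id_i$ the *mass* of point $i$. It is the total vote that $i$ casts over the sample in the similarity-based classifier. Write $\beta(A)=\sum_{i\in A}\beta_i$, and let $\beta'$ be the mass associated with $\alpha'$.

**Definition 3.1.** Let $\alpha\in\Lambda$ be positive and $M\in[1,\infty]$. A vector $\alpha'\in\Lambda$ is an *$M$-reweighting* of $\alpha$ on $\mathcal A$ if, for every $k$, we have $\beta'(A_k)>0$ and
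$$\frac{\beta'_i}{\beta'(A_k)}\le M\,\frac{\beta_i}{\beta(A_k)}\qquad(i\in A_k).$$
The *gap* $\Gamma(c,M)$ is the least number with the following property. For all $n$, $K$, $\lambda$ and positive $\alpha$, there are a partition $\mathcal A$ and an $M$-reweighting $\alpha'$ on it with
$$\mathrm{Ncut}(\alpha',\mathcal A)\le\Gamma(c,M)\,\Sigma_c(\alpha).$$

Thus the points that keep positive weight carry at least a fraction $1/M$ of the original mass of *every* cluster. The totals of the clusters may be rebalanced freely. The cycle shows that $\Gamma(2,1)=\infty$.

Throughout, $C$ denotes an absolute constant that may change between occurrences, and logarithms are natural.

## 4 Linear Cheeger Inequality for Discriminative Similarity

### 4.1 The Optimal Trade-off

Fix a positive $\alpha$. The *leakage* of a nonempty set $A$ is
$$\ell_M(A)=\min_\nu\sum_{i\in A}\nu_iP(i,A^{\mathsf c})\in[0,1],$$
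where $\nu$ ranges over probability vectors on $A$ with $\nu_i\le M\beta_i/\beta(A)$. The first lemma reduces the cut to leakage.

**Lemma 4.1.** Every $M$-reweighting $\alpha'$ on $\mathcal A$ satisfies $\mathrm{Ncut}(\alpha',\mathcal A)\ge\frac14\sum_k\ell_M(A_k)$. Conversely, let $\nu^k$ be a probability vector on $A_k$ for each $k$, and let $\alpha'_i\propto\nu_i^k/d_i$ for $i\in A_k$. Then
$$\mathrm{Ncut}(\alpha',\mathcal A)\le4\sum_k\sum_{i\in A_k}\nu^k_iP(i,A_k^{\mathsf c}).$$

Next we choose a spectral embedding adapted to the mass. Put $Q_{ij}=\beta_iP_{ij}$ and $w_{ij}=Q_{ij}+Q_{ji}$. For a scalar or vector valued function $f$, set
$$\mathcal E(f)=\sum_{i,j}Q_{ij}\|f_i-f_j\|^2=\frac12\sum_{i,j}w_{ij}\|f_i-f_j\|^2.$$
Let $0=\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $\mathcal E$ relative to $\|f\|_\beta^2=\sum_i\beta_if_i^2$. Let $m$ be the number of $t\le c$ with $\mu_t\le1$. The first $m$ orthonormal eigenfunctions give $F:V\to\mathbb R^m$ with
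$$\sum_i\beta_iF_iF_i^\top=I_m,\qquad \mathcal E(F)=\mu_1+\dots+\mu_m.\tag{1}$$

**Lemma 4.2.** We have $\mathcal E(F)+(c-m)\le12\,\Sigma_c(\alpha)$. Any partition into $m$ clusters can be refined into $c$ clusters while increasing the total leakage by at most $2(c-m)$.

It therefore suffices to round $F$ into $m$ clusters. For $m=1$ the single cluster $V$ has no leakage, so assume $m\ge2$. *Volume sampling* draws seeds $T=(t_1,\dots,t_m)$ with probability
$$\frac1{m!}\det(F_{t_1},\dots,F_{t_m})^2\prod_k\beta_{t_k}.\tag{2}$$
These probabilities sum to 1 by (1) and the Cauchy–Binet formula. Fix $k$ and let $U$ be $T$ with $t_k$ removed. Write $F_U=\{F_j:j\in U\}$, let $\eta_U$ be a unit normal to its span, and put $h_U(i)=\langle F_i,\eta_U\rangle$.

**Lemma 4.3.** We have $\Pr[t_k=i\mid U]=\beta_ih_U(i)^2$. For every $x\in\mathbb R^m$,
$$\mathbb E\langle x,\eta_U\rangle^2=\frac{\|x\|^2}m,\qquad \mathbb E\,\frac{\langle x,\eta_U\rangle^2}{\operatorname{dist}(x,F_U)^2}\le\frac2m,\tag{3}$$
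where the ratio is zero when its numerator is zero.

The second estimate says that seeds repel each other enough for the inverse squared distance to the nearest other seed to cost only a constant factor. We can now state the main result.

**Theorem 4.4.** For all $c\ge2$ and $2\le M\le\infty$,
$$\frac1{192}\Big(1+\frac{\log c}{\log M}\Big)\le\Gamma(c,M)\le C\Big(1+\frac{\log c}{\log M}\Big).$$
The lower bound holds already for the Gaussian kernel and uniform $\alpha$.

**Remark 4.5.** The weights in the upper bound have a simple form. Each cluster contains a core with at least $1/M$ of its mass. The new weights are proportional to the old ones on that core and vanish elsewhere in the cluster. Keeping half of every cluster removes the square root, and keeping a fraction $c^{-\varepsilon}$ reduces the loss to $O(1+1/\varepsilon)$.

### 4.2 Unrestricted Weights

Let $\Sigma_c^*$ and $\mathrm{Ncut}_c^*$ be the infima of $\Sigma_c$ and $\mathrm{Ncut}$ over positive weights and partitions. By continuity, nothing changes if zero weights are allowed wherever these quantities are defined. Define the *exemplar error*
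$$\mathrm{Ex}_c=\min_{\mathcal A}\sum_k\ell_\infty(A_k)=\min_{\mathcal A,\ t_k\in A_k}\ \sum_{k=1}^cP(t_k,A_k^{\mathsf c}).$$

**Theorem 4.6.** For every $K$ and $c$,
$$\Sigma_c^*\le\mathrm{Ncut}_c^*\le4\,\mathrm{Ex}_c\le384\,\Sigma_c^*.$$
Moreover, for every positive $\alpha$, Algorithm 1 returns a partition $\mathcal A$ and weights $\alpha'$ supported on $c$ points with $\mathbb E\,\mathrm{Ncut}(\alpha',\mathcal A)\le384\,\Sigma_c(\alpha)$.

**Remark 4.7.** With unrestricted weights, a small optimum is no evidence of clusters. Take the Gaussian kernel $K_{ij}=\exp(-\|x_i-x_j\|^2/2\tau^2)$, and suppose some $c$ data points are at pairwise distance at least $D$. Their Voronoi cells give $\mathrm{Ex}_c\le cn\exp(-D^2/8\tau^2)$, however the other points are placed. A finite $M$ rules out this collapse onto single points when clusters are large, and Theorem 4.4 gives its exact price.

## 5 Application to Data Clustering

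The following procedure can be run on the weights returned by any CDS solver, perturbed to be positive if necessary.

**Algorithm 1 (rounding by exemplars).** Input: $K$, positive weights $\alpha$, and $c$.

1. Compute $m$ and the embedding $F$ in (1).
2. Draw $m$ seeds from (2). Assign each point to the seed nearest to it in the embedding.
3. While there are fewer than $c$ clusters, split any cluster with at least two points.
4. In each cluster $A_k$, pick $s_k$ minimizing $P(s_k,A_k^{\mathsf c})$. Set $\alpha'_{s_k}\propto1/d_{s_k}$ and all other weights to zero.

**Computational Complexity.** Algorithm 1 runs in polynomial time, using one eigendecomposition and the sequential sampler of Hough et al. (2006). The difficulty lies in choosing the weights, and relaxing the labels does not remove it.

**Corollary 5.1.** When $c$ is part of the input, deciding whether $\Sigma_c^*=0$ is NP-hard, even for positive semi-definite $K$. Hence $\Sigma_c^*$ is NP-hard to approximate within any finite factor.

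## 6 Conclusion

Learning the weights of a discriminative similarity closes the gap in Cheeger's inequality. When shares within clusters may grow by a factor $M\ge2$, the remaining loss is $\Theta(1+\log c/\log M)$. Without this restriction, the cut and its relaxation both reduce to exemplar selection. We have not treated reweightings that must also preserve the total mass of each cluster, or the effect of reweighting on the other two terms of the CDS objective.

## Appendix A: Tightness of the Bound

We prove the lower bound in Theorem 4.4. Take the $n=2^c$ points of $\{-1,1\}^c$ with the Gaussian kernel and uniform $\alpha$. Then $K_{xy}=\zeta^{\mathrm{Ham}(x,y)}$, where $\zeta=e^{-2/\tau^2}$ can be any number in $(0,1)$.

The matrix $P$ is the noise operator with correlation $\rho=(1-\zeta)/(1+\zeta)$, and $S^\alpha$ is a multiple of $K$. The second largest eigenvalue of $P$ is $\rho$, with multiplicity $c$. Hence
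$$\Sigma_c(\alpha)=(c-1)(1-\rho)\le(c-1)\min\{1,2\zeta\}.$$
The small-set expansion theorem (O'Donnell, 2014, Chapter 9) states that
$$\frac1{|A|}\sum_{i\in A}P(i,A)\le\Big(\frac{|A|}n\Big)^{(1-\rho)/(1+\rho)}=\Big(\frac{|A|}n\Big)^{\zeta}.$$
An admissible $\nu$ has entries at most $M/|A|$, so $\ell_M(A)\ge1-M(|A|/n)^\zeta$.

*Case $c>4M$.* Choose $\zeta=\log(2M)/\log(c/2)<1$. In any partition, at least $c/2$ clusters have $|A|/n\le2/c$, and each of these has leakage at least $1/2$. By Lemma 4.1, every $M$-reweighting has $\mathrm{Ncut}\ge c/16$. Since $c\ge8$ and $2\le M\le c$,
$$\frac{\mathrm{Ncut}}{\Sigma_c(\alpha)}\ge\frac{\log(c/2)}{32\log(2M)}\ge\frac{\log c}{96\log M}\ge\frac1{192}\Big(1+\frac{\log c}{\log M}\Big).$$

*Case $c\le4M$.* Here $c\le M^3$, so $1+\log c/\log M\le4$. Choose $\zeta$ so close to 1 that every $P_{ij}\ge1/(2n)$. All clusters but the largest have at most $n/2$ points, so they have leakage at least $1/4$. Lemma 4.1 gives $\mathrm{Ncut}\ge(c-1)/16\ge\Sigma_c(\alpha)/16$, which suffices. ∎

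## Appendix B: Proofs

### B.1 Proofs of Lemmas 4.1 and 4.2

For every $\alpha\in\Lambda$ we have $\lambda\alpha_i\alpha_j\le(\alpha_i+\alpha_j)/2$. Therefore
$$w_{ij}\le S^\alpha_{ij}\le2w_{ij}.\tag{4}$$

**Proof of Lemma 4.1.** Primes refer to $\alpha'$. For a cluster $A$, put $l=Q'(A,A^{\mathsf c})/\beta'(A)$, so that $l\ge\ell_M(A)$. By (4),
$$S'(A,A^{\mathsf c})\ge\beta'(A)\,l,\qquad S'(A,A)\le4Q'(A,A)=4\beta'(A)(1-l).$$
The contribution of $A$ to Ncut is thus at least $l/(l+4(1-l))\ge l/4$.

In the converse, all clusters have the same mass $b$ under $\beta'$, so $S'(A_k,V)\ge b$. Also
$$\sum_kS'(A_k,A_k^{\mathsf c})\le4\sum_kQ'(A_k,A_k^{\mathsf c})=4b\sum_k\sum_{i\in A_k}\nu_i^kP(i,A_k^{\mathsf c}).\qquad∎$$

**Proof of Lemma 4.2.** Let $\mathbf L$ and $\mathbf D$ be the Laplacian and degree matrix of $S^\alpha$. By (4) and $f_j^2\le2f_i^2+2(f_i-f_j)^2$,
$$\mathcal E(f)\le f^\top\mathbf Lf,\qquad f^\top\mathbf Df\le2\sum_{i,j}Q_{ij}(f_i^2+f_j^2)\le6\|f\|_\beta^2+4\mathcal E(f).$$
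Suppose $\sigma_t\le1/8$. On a $t$-dimensional space we have $f^\top\mathbf Lf\le\sigma_tf^\top\mathbf Df$, and hence $\mathcal E(f)\le6\sigma_t\|f\|_\beta^2+\mathcal E(f)/2$. The min–max principle gives $\mu_t\le12\sigma_t$. So $\min\{\mu_t,1\}\le12\sigma_t$ for every $t$, and summing over $t\le c$ proves the first claim.

Splitting a cluster replaces one nonnegative leakage by two that are each at most 1. Since $c\le n$, we can do this $c-m$ times. ∎

### B.2 Proof of Lemma 4.3

Let $\operatorname{Vol}(F_U)$ be the volume of the parallelepiped spanned by $F_U$, and let $\beta_U=\prod_{j\in U}\beta_j$. The squared determinant in (2) equals $\operatorname{Vol}(F_U)^2h_U(t_k)^2$, and $\sum_i\beta_ih_U(i)^2=1$ by (1). This proves the conditional law and gives $\Pr[U]=\operatorname{Vol}(F_U)^2\beta_U/m!$.

Let $x\ne0$ and $\xi=x/\|x\|$, and let $\Pi$ be the projection onto $\xi^\perp$. Then
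$$m\langle\xi,\eta_U\rangle^2\Pr[U]=\frac{\operatorname{Vol}(\Pi F_U)^2\beta_U}{(m-1)!}.\tag{5}$$
The vectors $\Pi F_i$ satisfy the first identity of (1) in $\xi^\perp$. So the right side of (5) is their volume sampling distribution, which we call $\widetilde{\Pr}$. Its total mass is 1, which is the first identity in (3).

That identity and the conditional law give $\Pr[j\in T]=\beta_j\|F_j\|^2$. This formula is immediate in dimension one, so it also applies to the projected vectors: $\widetilde{\Pr}[j\in U]=\beta_j\|\Pi F_j\|^2$.

The distance from $x$ to the line through $F_j$ is $\|x\|\,\|\Pi F_j\|/\|F_j\|$. Hence
$$\frac{\|x\|^2}{\operatorname{dist}(x,F_U)^2}\le\max_{j\in U}\frac{\|F_j\|^2}{\|\Pi F_j\|^2}\le1+\sum_{j\in U}\frac{\langle F_j,\xi\rangle^2}{\|\Pi F_j\|^2}.$$
Under $\widetilde{\Pr}$, the right side has mean at most $1+\sum_j\beta_j\langle F_j,\xi\rangle^2=2$. By (5), this is the second estimate in (3). ∎

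### B.3 Proof of the Upper Bound in Theorem 4.4

The case $M=\infty$ follows from the case $M=c$, so let $2\le M<\infty$. Put $\Delta=\frac1{16}\log M$ and $\omega=e^\Delta$. For a function $p\ge0$ on $V$, define
$$H(p)=\sum_{i,j}w_{ij}(p_i-\omega p_j)_+,\qquad \Psi(p)=H(p)+\Delta^{-1}\mathcal E(\sqrt p).$$
Both are homogeneous of degree one. Call $p$ *normalized* if $\sum_i\beta_ip_i=1$.

We first construct disjointly supported functions with small $\Psi$. We then extract a core from each, and finally assign the remaining points. Three elementary inequalities will be used. For nonnegative $a,b,a',b'$ and $\theta>0$,
$$(ab-a'b')_+\le b(a-a')_++a(b-b')_+,\tag{6}$$
$$(a^2-e^\theta b^2)_+\le(1+1/\theta)(a-b)^2,\tag{7}$$
$$\theta\,(a-e^\theta b)_+\le a\log(a/b)-a+b\qquad(a,b>0).\tag{8}$$
Inequality (6) follows from $1-uv\le(1-u)_++(1-v)_+$ for $u,v\ge0$. Inequality (7) follows from $a^2\le e^\theta b^2+\frac{e^\theta}{e^\theta-1}(a-b)^2$. For (8), the right side is nonnegative, and $u\log u-u+1\ge\theta u-e^\theta+1\ge\theta(u-e^\theta)$.

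**Step 1: localization.** Let $N=4(\lceil\log m\rceil+2)$. Let $\gamma_{y,r}$ be the Gaussian density on $\mathbb R^N$ with mean $y$ and covariance $r^2I/(256N)$. Let $\chi$ equal 1 on $[0,1/8]$, equal 0 on $[1/4,\infty)$, and be linear in between. Define the probability density
$$q_{y,r}(z)=\kappa^{-1}\gamma_{y,r}(z)\,\chi(\|z-y\|/r)^2.$$
The normalizing constant $\kappa$ does not depend on $y$ or $r$. Markov's inequality gives $\kappa\ge3/4$.

**Lemma B.1.** Let $r>0$, $|r-r'|\le\|y-y'\|$ and $\epsilon=\|y-y'\|/r\le1/2$. Then $q=q_{y,r}$ and $q'=q_{y',r'}$ satisfy, for every $\theta>0$,
$$\int(q-e^{2\theta}q')_+\le C(1+N/\theta)\epsilon^2,\qquad\int(\sqrt q-\sqrt{q'})^2\le CN\epsilon^2.$$
For $\epsilon>1/2$, both bounds hold for any two probability densities.

*Proof.* The last claim holds because the integrals are at most 1 and 2.

Let $\epsilon\le1/2$, so that $r'/r\in[1/2,3/2]$. Write $\gamma,\gamma'$ for the two Gaussians and $u=(r/r')^2$. Their Kullback–Leibler divergence is
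$$\mathrm{KL}(\gamma\|\gamma')=\frac{128N\|y-y'\|^2}{r'^2}+\frac N2(u-1-\log u)\le CN\epsilon^2.$$

Write $\chi,\chi'$ for the two cutoffs at $z$. If either is nonzero, then $\|z-y\|\le r$, and so
$$\Big|\frac{\|z-y\|}r-\frac{\|z-y'\|}{r'}\Big|\le\frac{\|y-y'\|}{r'}+\frac{|r-r'|}{r'}\le4\epsilon.$$
Thus $|\chi-\chi'|\le32\epsilon$ everywhere. By (6),
$$\kappa(q-e^{2\theta}q')_+\le(\gamma-e^\theta\gamma')_++\gamma\,(\chi^2-e^\theta\chi'^2)_+.$$
Integrating and using (8) and (7) gives the first bound. For the second, use
$$\kappa(\sqrt q-\sqrt{q'})^2\le2(\sqrt\gamma-\sqrt{\gamma'})^2+2\gamma(\chi-\chi')^2$$
and the standard inequality $\int(\sqrt\gamma-\sqrt{\gamma'})^2\le\mathrm{KL}(\gamma\|\gamma')$. ∎

**Proposition B.2.** There are normalized functions $p_1,\dots,p_m\ge0$ with disjoint supports and
$$\sum_k\Psi(p_k)\le C\Big(1+\frac{\log m}\Delta\Big)\mathcal E(F).$$

*Proof.* Draw $T$ from (2). Independently, draw an $N\times m$ matrix $G$ of standard Gaussians, and set $y_i=GF_i$.

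Fix $k$, and let $U$ be $T$ without $t_k$. Write $h_i=h_U(i)$, $r_i=\min_{j\in U}\|y_i-y_j\|$ and $q_i=q_{y_i,r_i}$. Almost surely, $r_i=0$ only when $F_i\in F_U$. In that case $h_i=0$, and we let $q_i$ be any probability density. Draw $z_k$ from $q_{t_k}$ and define
$$p_k(i)=\frac{h_i^2q_i(z_k)}{Z(z_k)},\qquad Z(z)=\sum_j\beta_jh_j^2q_j(z).$$
By Lemma 4.3, $Z$ is the density of $z_k$ given $G$ and $U$. So $p_k$ is almost surely well defined and normalized. In words, $\beta p_k$ is the posterior law of one seed, given the other seeds and a noisy observation of it.

*Disjointness.* Suppose $p_k(i)>0$, and put $\delta=\|y_i-y_{t_k}\|$. The point $z_k$ is within $r_i/4$ of $y_i$ and within $r_{t_k}/4$ of $y_{t_k}$. Since $r_{t_k}\le r_i+\delta$, we get $\delta\le(2r_i+\delta)/4$, and hence $\delta<r_i$. So $y_{t_k}$ is the unique projected seed nearest to $y_i$. The supports are therefore disjoint.

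*Cost given $G$ and $U$.* Put $\theta=\Delta/3$. By (6), and by the triangle inequality,
$$(h_i^2q_i-\omega h_j^2q_j)_+\le q_i(h_i^2-e^\theta h_j^2)_++h_i^2(q_i-e^{2\theta}q_j)_+,$$
$$(|h_i|\sqrt{q_i}-|h_j|\sqrt{q_j})^2\le2q_j(h_i-h_j)^2+2h_i^2(\sqrt{q_i}-\sqrt{q_j})^2.$$
By homogeneity of $\Psi$, the factor $Z$ cancels against the density of $z_k$. We integrate over $z$ using (7) and Lemma B.1, which applies because $|r_i-r_j|\le\|y_i-y_j\|$. This gives
$$\mathbb E[\Psi(p_k)\mid G,U]\le C\Big(1+\frac N\Delta\Big)\sum_{i,j}w_{ij}\Big[(h_i-h_j)^2+h_i^2\,\frac{\|y_i-y_j\|^2}{r_i^2}\Big],\tag{9}$$
where the last term is zero if $h_i=0$.

*Averaging over $G$.* Let $\xi_0,\dots,\xi_{m-1}$ be possibly dependent $\chi^2_N$ variables, and put $a=N/4$. We have $\mathbb E\xi_0^2=N(N+2)$ and $\mathbb E\xi_l^{-a}=\prod_{s=1}^a(N-2s)^{-1}\le(2/N)^a$. By Cauchy–Schwarz and $a\ge\max\{2,\log m\}$,
$$\mathbb E\Big[\xi_0\max_{l\ge1}\xi_l^{-1}\Big]\le\sqrt{N(N+2)}\,\big(m(2/N)^a\big)^{1/a}\le7.$$
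For each fixed $v\ne0$, the ratio $\|Gv\|^2/\|v\|^2$ is a $\chi_N^2$ variable. Hence, when $h_i\neq0$,
$$\mathbb E_G\frac{\|y_i-y_j\|^2}{r_i^2}\le\frac{7\|F_i-F_j\|^2}{\operatorname{dist}(F_i,F_U)^2}.$$

*Averaging over $U$.* By (3), the bracket in (9) now has mean at most $15\|F_i-F_j\|^2/m$. Summing over $k$ gives $\mathbb E\sum_k\Psi(p_k)\le C(1+N/\Delta)\mathcal E(F)$. Since $N\le C\log m$, some outcome has the required properties. ∎

**Step 2: cores.**

**Lemma B.3.** Every normalized $p\ge0$ has nonempty superlevel sets $B\subseteq X\subseteq W\subseteq\operatorname{supp}p$, and a function $\varphi:V\to[0,1]$ equal to 1 on $X$ and to 0 outside $W$, such that
$$\beta(W)\le\sqrt M\,\beta(B),\qquad w(B,X^{\mathsf c})\le4\Psi(p)\beta(B),\qquad\mathcal E(\varphi)\le16\omega^2\Psi(p)\beta(B).$$
Consequently,
$$A\supseteq X\ \text{ and }\ \beta(A)\le M\beta(B)\quad\Longrightarrow\quad\ell_M(A)\le4\Psi(p).\tag{10}$$

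*Proof.* For $s>0$, let $B_s=\{p>s\}$, $X_s=\{p>s/\omega\}$ and $W_s=\{p>s/\omega^2\}$. Integrating over $s\in(0,\infty)$,
$$\int\beta(B_s)\,ds=1,\qquad\int\beta(W_s\setminus B_s)\,ds=\omega^2-1,\qquad\int w(B_s,X_s^{\mathsf c})\,ds=H(p).$$

Let $\psi$ equal 0 on $[0,\omega^{-1}]$, equal 1 on $[\omega^{-1/2},\infty)$, and be linear in between. Its slope is $\omega/(\sqrt\omega-1)\le2\omega/\Delta$. Set $\varphi_s=\psi(\sqrt{p/s})$. For $a>0$,
$$\int\big(\partial_a\psi(a/\sqrt s)\big)^2ds\le\frac{4\omega^2}{\Delta^2}\int_{\omega a^2}^{\omega^2a^2}\frac{ds}s=\frac{4\omega^2}\Delta.$$
Cauchy–Schwarz in $a$ then gives $\int(\psi(a/\sqrt s)-\psi(b/\sqrt s))^2ds\le4\omega^2(a-b)^2/\Delta$. Hence $\int\mathcal E(\varphi_s)\,ds\le4\omega^2\Psi(p)$.

Draw $s$ with density $\beta(B_s)$. Divide each of $\beta(W_s\setminus B_s)$, $w(B_s,X_s^{\mathsf c})$ and $\mathcal E(\varphi_s)$ by $\beta(B_s)$. By Markov's inequality, each ratio exceeds four times the corresponding integral with probability at most $1/4$. Choose $s$ for which none does. The three claims follow, since $1+4(\omega^2-1)\le\omega^8=\sqrt M$.

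For (10), take $\nu$ proportional to $\beta$ on $B$ and use $Q\le w$. ∎

**Step 3: the partition.** Apply Lemma B.3 to each $p_k$ from Proposition B.2, obtaining $B_k,X_k,W_k,\varphi_k$. The sets $W_k$ are disjoint. Relabel so that $v=\beta(B_m)$ is the largest core mass. Put $R=V\setminus\bigcup_kW_k$ and $\Phi=\sum_k\Psi(p_k)$.

*Case $\beta(R)\le(M-\sqrt M)v$.* Use the clusters $W_1,\dots,W_{m-1}$ and $W_m\cup R$. The last has mass at most $Mv$. By (10), the total leakage is at most $4\Phi$.

*Case $\beta(R)>(M-\sqrt M)v$.* Then $\beta(R)\ge Mv/4$, since $M\ge2$. Set $g=1-\sum_{k<m}\varphi_k$, which takes values in $[0,1]$ and equals 1 on $R$. The $\varphi_k$ are nonnegative with disjoint supports, so
$$\mathcal E(g)\le\sum_{k<m}\mathcal E(\varphi_k)\le16\omega^2v\,\Phi.$$
Let $p_0=g^2/\|g\|_\beta^2$. Using (7), $\omega^2\le M$ and $\Delta\ge(\log2)/16$, we obtain
$$\Psi(p_0)\le\Big(2+\frac3\Delta\Big)\frac{\mathcal E(g)}{\beta(R)}\le C\,\Phi.$$

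Apply Lemma B.3 to $p_0$, obtaining $B_0\subseteq X_0\subseteq W_0$. The set $X_0$ is a nonempty superlevel set of $g$ inside its support. It therefore contains every point where $g=1$, and in particular every point outside $\bigcup_{k<m}W_k$. It misses $X_k$ for each $k<m$, because $g=0$ there.

Thus $X_0$ and the sets $W_k\setminus X_0$, for $k<m$, partition $V$. Each satisfies the hypothesis of (10) for its own function. The total leakage is at most $4\Psi(p_0)+4\Phi\le C\Phi$.

In both cases we have $m$ clusters of total leakage at most $C(1+\log c/\log M)\mathcal E(F)$. By Lemma 4.2, they refine to $c$ clusters of total leakage at most $C(1+\log c/\log M)\Sigma_c(\alpha)$. Lemma 4.1 supplies the $M$-reweighting. For Remark 4.5, a cluster created by splitting serves as its own core. ∎

### B.4 Proof of Theorem 4.6

Let $m\ge2$, and let $A_1,\dots,A_m$ be the cells in step 2 of Algorithm 1. The vectors $F_{t_k}$ are distinct, so $t_k\in A_k$. If $j\notin A_k$, the triangle inequality gives $\|F_j-F_{t_k}\|\ge\frac12\operatorname{dist}(F_{t_k},F_U)$. By Markov's inequality and Lemma 4.3,
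$$\mathbb E\,P(t_k,A_k^{\mathsf c})\le4\sum_{i,j}\beta_iP_{ij}\|F_i-F_j\|^2\;\mathbb E\frac{h_U(i)^2}{\operatorname{dist}(F_i,F_U)^2}\le\frac8m\,\mathcal E(F).$$
For $m=1$ the single cell has no leakage. In either case, Lemma 4.2 shows that the $c$ clusters after step 3 satisfy
$$\mathbb E\sum_k\ell_\infty(A_k)\le8\,\mathcal E(F)+2(c-m)\le96\,\Sigma_c(\alpha).$$
Lemma 4.1 now gives the guarantee for Algorithm 1.

The same bound gives $\mathrm{Ex}_c\le96\,\Sigma_c^*$. Lemma 4.1 applied to optimal exemplars gives $\mathrm{Ncut}_c^*\le4\,\mathrm{Ex}_c$. Ky Fan's principle gives $\Sigma_c^*\le\mathrm{Ncut}_c^*$. ∎

### B.5 Proof of Corollary 5.1

By Theorem 4.6, $\Sigma_c^*=0$ if and only if $\mathrm{Ex}_c=0$. When $K$ has a positive diagonal, this says that some $c$ rows of $K$ have pairwise disjoint supports. We use the link between this zero-error condition and independent sets (Shannon, 1956).

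Given a graph without isolated vertices, take its vertices and its edges as the $n$ data points. Set $K_{ii}=1$. Set $K_{ij}=1/n$ when $i,j$ are two distinct edges, or an edge and one of its endpoints. Set all other entries to zero. This matrix is symmetric and diagonally dominant, hence positive semi-definite.

The support of an edge row meets that of every other row. Two vertex rows have disjoint supports exactly when the vertices are not adjacent. So for $c\ge2$, we have $\Sigma_c^*=0$ if and only if the graph has an independent set of size $c$. ∎
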